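# A Short Proof of the Functional Lifetime Bound for Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Giridhar and Kumar bounded the number of times that equally spaced sensors on a line can deliver their data to a collector before a battery is exhausted. They showed that the bound is attained whenever a certain energy-balanced flow is non-negative. In their model, transmission over a distance $x$ costs $E_t x^\alpha e^{\gamma x}$, with $\alpha\ge2$ and $\gamma\ge0$, and reception costs at most $E_td^\alpha(1-2^{1-\alpha})$, where $d$ is the spacing.**

**This paper gives a short, self-contained proof of these results, valid for all $\alpha\ge1$. When the reception cost is added to the first increment of the transmission cost, the increments form a log-concave sequence. The central inequality then says only that a weighted average cannot rise when its largest terms are removed.**

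**The bounds for the regular planar network follow. For lines of at least three sensors, the proof also gives the exact range of reception costs in which the bound holds for all energies and quantities of data.**

## I. Introduction

Suppose that battery-powered sensors stand at equal intervals along a line, with a collector at one end. In each round, every sensor must deliver a prescribed amount of data to the collector, directly or through relays. A long hop is expensive for the sender, while short hops drain the sensors near the collector. The *functional lifetime* is the largest number of rounds that the batteries can support.

Problems of this kind are linear programs; see Chang and Tassiulas [2]. Giridhar and Kumar [1] found an explicit upper bound on the lifetime of the line, for arbitrary energies and data. They also showed that it is attained if all batteries can be emptied together using only hops to the collector and to the inner neighbor.

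Their proof exhibits a solution of the dual program, and its difficulty lies in checking that this solution is feasible. An induction on products [1, Lemma 3] reduces the check to an inequality in six real parameters [1, Lemma 4]. That inequality is proved by differentiating, splitting the two derivatives into seven terms, comparing these in groups, and differentiating a further auxiliary function.

The same routing pattern has been studied by several other authors. Leone, Powell and Rolim [3] optimize within the class of strategies that use only these two kinds of hop. Jarry et al. [4] compare the balanced strategy with general strategies in a simple network model. Njoya et al. [5] observe the pattern numerically, with no reception cost, and compute the resulting lifetime. Lipiński [6] states its optimality for superadditive costs, with equal energies and no reception cost, but an example in Section V shows that superadditivity is not enough. We know of no earlier proof besides that of [1] which covers a general exponent, absorption and reception cost together.

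The contributions of this paper are the following.

1) The bound of [1, Theorem 1] is proved by one comparison of weighted averages. The property of the cost that this needs follows from the mean value theorem and one factorization. These steps replace both the induction and the six-parameter inequality.
2) The conditions for attainment [1, Theorem 2 and Lemma 2] and the planar bounds [1, Theorem 3] are recovered with short proofs.
3) For the same family of transmission costs, and lines of at least three sensors, the sufficient condition on the reception cost is replaced by a necessary and sufficient one.

The weights, the use of weak duality, the balanced flow and the reduction of rings to a line are all due to [1]. The averaging principle is classical, and is closely related to the discrete l'Hospital rules for monotonicity [7]. What we add is the observation that it applies to the cost increments once reception is included in the first of them. No result of the cited papers is used in the proofs.

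Section II fixes the model. Section III proves the main theorem and its attainment, and Section IV treats the plane. Section V examines the hypotheses. The property of the cost function is verified in the Appendix.

## II. Model, Assumptions and the Linear Program

The collector is node $0$, at the origin. For $1\le i\le n$, sensor $i$ is at $(id,0)$, has energy $E_i>0$, and produces $b_i\ge0$ units of infinitely divisible data per round, with the $b_i$ not all zero. Sending a unit over a distance $x$ costs
$$f(x)=E_t x^\alpha e^{\gamma x},\qquad E_t>0,$$
and a sensor pays $f_R$ for each unit it receives. Write $f_i:=f(id)$, so that $0=f_0<f_1<f_2<\cdots$.

**Assumption**: $\alpha\ge1$, $\gamma\ge0$ and $0\le f_R\le E_td^\alpha(1-2^{1-\alpha})$.

This is the assumption of [1], except that $\alpha\ge2$ is required there. It is in force through Section IV.

A *flow* consists of amounts $\lambda_{jk}\ge0$ sent from sensor $j$ to node $k$, such that
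$$\sum_{k=0}^n\lambda_{ik}-\sum_{j=1}^n\lambda_{ji}=b_i,\qquad 1\le i\le n. \tag{1}$$
The energy that sensor $i$ spends per round is
$$e_i:=\sum_{k=0}^n\lambda_{ik}f_{|i-k|}+f_R\sum_{j=1}^n\lambda_{ji}. \tag{2}$$
The linear program is to minimize $z$ over all flows, subject to $e_i\le zE_i$ for every $i$. If its value is $z^*$, the functional lifetime is $1/z^*$.

Define the positive *increments*
$$\delta_1:=f_1+f_R,\qquad \delta_i:=f_i-f_{i-1}\quad(i\ge2).$$
Lemma 2 in the Appendix shows that they are log-concave:
$$\frac{\delta_2}{\delta_1}\ge\frac{\delta_3}{\delta_2}\ge\frac{\delta_4}{\delta_3}\ge\cdots. \tag{3}$$

## III. Functional Lifetime of the Line

### A. The Upper Bound

Set
$$w_i:=\frac1{f_i}\cdot\frac{\prod_{j=i+1}^n(1-f_1/f_j)}{\prod_{j=i}^n(1+f_R/f_j)},\qquad 1\le i\le n.$$
We use only that these weights are positive and satisfy
$$w_i(f_i+f_R)=w_{i+1}(f_{i+1}-f_1),\qquad 1\le i<n. \tag{4}$$
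The following is the bound (7) of [1].

*Theorem 1:* Under the Assumption, for all energies and quantities of data,
$$z^*\ge Z:=\frac{\sum_{i=1}^n w_if_ib_i}{\sum_{i=1}^n w_iE_i}. \tag{5}$$

**Proof.** For any flow, subtract $f_i$ times (1) from (2), multiply by $w_i$, and sum over $i$. The hops to the collector cancel, leaving
$$\sum_{i=1}^n w_i(e_i-f_ib_i)=\sum_{j,k=1}^n\lambda_{jk}s_{jk}, \tag{6}$$
where
$$s_{jk}:=w_k(f_k+f_R)-w_j(f_j-f_{|j-k|}).$$
An optimal flow has $e_i\le z^*E_i$, so it suffices to show that every $s_{jk}\ge0$. Fix $k$.

By (4), $w_if_i$ increases with $i$, which settles the case $j\le k$. Also by (4), $s_{k+1,k}=0$ if $k<n$. Finally, for $k<j<n$,
$$\frac{f_{j+1}-f_{j+1-k}}{f_j-f_{j-k}}
=\frac{\sum_{i=j-k+1}^{j}\delta_{i+1}}{\sum_{i=j-k+1}^{j}\delta_i}
\le\frac{\sum_{i=1}^{j}\delta_{i+1}}{\sum_{i=1}^{j}\delta_i}
=\frac{f_{j+1}-f_1}{f_j+f_R}
=\frac{w_j}{w_{j+1}}.$$
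Indeed, the right side of the inequality is the average of the ratios $\delta_{i+1}/\delta_i$, $1\le i\le j$, with weights $\delta_i$. The left side is the same average with the first $j-k$ ratios removed, and by (3) these are the largest. Cross-multiplying the two ends gives $s_{j+1,k}\ge s_{jk}$. Hence $s_{jk}\ge s_{k+1,k}=0$ for all $j>k$. □

### B. Attaining the Bound

Let sensor $k$ send $a_k$ units to the collector and $x_k$ units to sensor $k-1$, with the convention $x_1=x_{n+1}=0$. Data is conserved, and every sensor spends the same fraction $z$ of its energy, exactly when
$$a_k+x_k=b_k+x_{k+1}, \tag{7}$$
$$f_ka_k+f_1x_k+f_Rx_{k+1}=zE_k \tag{8}$$
for $1\le k\le n$. This is the system (10) of [1].

*Theorem 2:* Under the Assumption, (7)–(8) have a unique solution, and it has $z=Z$. If all its $a_k$ and $x_k$ are non-negative, they form an optimal flow. The lifetime is then $1/Z$, and all sensors are exhausted together.

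**Proof.** Subtracting $f_k$ times (7) from (8) gives
$$(f_k+f_R)x_{k+1}-(f_k-f_1)x_k=zE_k-f_kb_k.$$
After multiplication by $w_k$, the left sides telescope by (4). These equations are therefore equivalent to
$$w_k(f_k+f_R)x_{k+1}=\sum_{i=1}^k w_i(zE_i-f_ib_i),\qquad 1\le k\le n. \tag{9}$$
The case $k=n$ says that $z=Z$. The other cases determine the $x_k$, and (7) determines the $a_k$. A non-negative solution is a flow with $e_k=ZE_k$ for all $k$, so it is optimal by Theorem 1. □

The sufficient condition of [1, Lemma 2] can be read from the same equations.

*Lemma 1:* If $f_ib_i/E_i$ and $E_i$ are both non-decreasing in $i$, the solution of (7)–(8) is non-negative.

**Proof.** Among the terms $w_iE_i(Z-f_ib_i/E_i)$, the positive ones precede the negative ones, and the total is zero. All partial sums are thus non-negative, and (9) gives $x_k\ge0$.

For $k\ge2$, eliminate $x_{k+1}$ from the two equations of sensor $k$, and $x_{k-1}$ from those of sensor $k-1$:
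$$\begin{aligned}
(f_k+f_R)a_k+(f_1+f_R)x_k&=ZE_k+f_Rb_k,\\
(f_{k-1}-f_1)a_{k-1}+(f_1+f_R)x_k&=ZE_{k-1}-f_1b_{k-1}.
\end{aligned}$$
The first right side is at least the second, so $(f_k+f_R)a_k\ge(f_{k-1}-f_1)a_{k-1}$. Since $a_1=b_1+x_2\ge0$, every $a_k\ge0$. □

## IV. Functional Lifetime of the Planar Network

The planar network of [1] has $n$ rings centered at the collector. Ring $i$ has radius $id$ and carries $Mi$ equally spaced sensors. In this section, $E_i$ and $b_i$ denote the *total* energy and data of ring $i$. Let $Z$ be given by (5), and let $1/z_p^*$ be the planar lifetime.

*Theorem 3:* Under the Assumption, $z_p^*\ge Z$. Suppose also that energy and data are shared equally within each ring, and that $f_ib_i/E_i$ and $E_i$ are non-decreasing. Then
$$z_p^*\le KZ,\qquad K:=\frac{f\big(d\sqrt{1+\tfrac92(\pi/M)^2}\,\big)}{f(d)}.$$

**Proof.** Summing a planar flow over rings gives a flow on the line. A hop between rings $j$ and $k$ has length at least $|j-k|d$, so sensor $i$ of the line spends no more than ring $i$ does. Hence $z_p^*\ge z^*\ge Z$.

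For the second claim, take the solution of (7)–(8), which is non-negative by Lemma 1. Assign to each sensor $v$ of ring $i$ the arc $I_v$ of directions of length $2\pi/(Mi)$ centered on it. Let $v$ send $a_i/(Mi)$ to the collector and, if $i\ge2$, send $x_i|I_v\cap I_{v'}|/(2\pi)$ to each sensor $v'$ of ring $i-1$. The arcs of each ring partition the circle, so $v$ forwards $x_i/(Mi)$ and receives $x_{i+1}/(Mi)$. By (7), data is conserved.

Sensors of rings $i$ and $i-1$ with overlapping arcs differ in direction by an angle $\theta\le\frac{\pi}{M}\big(\frac1i+\frac1{i-1}\big)$. Their squared distance, divided by $d^2$, is
$$1+2i(i-1)(1-\cos\theta)\le1+i(i-1)\theta^2\le1+\Big(4+\frac1{i(i-1)}\Big)\frac{\pi^2}{M^2}\le 1+\frac{9\pi^2}{2M^2}.$$
Each hop between rings thus costs at most $Kf_1$ per unit. By (8), $v$ spends at most $KZ$ times its energy $E_i/(Mi)$. □

The constant in [1, Theorem 3] has $8$ in place of $9/2$, so that theorem follows.

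## V. Range of Validity

The bound on $f_R$ was needed only for the first inequality in (3). That inequality is also necessary.

*Theorem 4:* Let $n\ge3$, $\alpha\ge1$, $\gamma\ge0$ and $f_R\ge0$. On the line, the bound (5) holds for all energies and quantities of data if and only if
$$f_R\le\frac{(f_2-f_1)^2}{f_3-f_2}-f_1. \tag{10}$$
Theorems 2 and 3 remain true throughout this range.

**Proof.** Condition (10) says that $\delta_1\delta_3\le\delta_2^2$. Together with Lemma 2(a) it gives (3), and the proofs above apply unchanged.

If (10) fails, then by (4),
$$s_{31}=w_2\delta_2-w_3\delta_3=w_3\,\frac{\delta_2^2-\delta_1\delta_3}{\delta_1+\delta_2}<0.$$
Take every $b_i=1$. Relay the data of sensor $3$ through sensor $1$, and send everything else directly to the collector. Choose $E_i:=e_i$, so that $z^*\le1$. The right side of (6) equals $s_{31}<0$, whence $Z>1$. □

For $\gamma=0$ and $\alpha=2,3,4$, condition (10) allows $f_R/f_1$ up to $4/5$, $30/19$ and $32/13$, respectively. The Assumption allows $1/2$, $3/4$ and $7/8$.

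Property (3) cannot be replaced by superadditivity, the hypothesis proposed in [6], or by convexity. Take $n=3$, $d=1$, $f_R=0$, $b_i=E_i=1$, and the cost $(x^3+11x)/6$, for which $(f_1,f_2,f_3)=(2,5,10)$. The balanced flow of Section III-B has $z=114/25=4.56$. However, the flow
$$(\lambda_{31},\lambda_{32},\lambda_{20},\lambda_{21},\lambda_{10})=\tfrac1{19}(16,3,14,8,43)$$
costs every sensor only $86/19<4.53$.

## VI. Conclusions and Future Work

The lifetime bound of [1] is a consequence of the log-concavity of the cost increments. Section III uses nothing else about the form of $f$, so it applies to any costs $0=f_0<f_1<f_2<\cdots$ and $f_R\ge0$ that satisfy (3).

We have not determined the optimal flow when the solution of (7)–(8) has a negative entry. It would also be of interest to find a counterpart of (3) for unequally spaced sensors.

## APPENDIX

*Lemma 2:* Let $\alpha\ge1$ and $\gamma\ge0$.

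(a) The ratio $\delta_{i+1}/\delta_i$ is non-increasing for $i\ge2$.

(b) If $0\le f_R\le E_td^\alpha(1-2^{1-\alpha})$, then also $\delta_1\delta_3\le\delta_2^2$, so (3) holds.

**Proof.** Choose the units of length and energy so that $d=E_t=1$. This replaces $\gamma$ by $\gamma d$, which we again call $\gamma$.

(a) For $i\ge2$, Cauchy's mean value theorem, applied to $f(x+1)$ and $f(x)$ on $[i-1,i]$, shows that $\delta_{i+1}/\delta_i$ is the value at some $x\in(i-1,i)$ of
$$\frac{f'(x+1)}{f'(x)}=e^{\gamma}\Big(1+\frac1x\Big)^{\alpha-1}\Big(1+\frac{\gamma}{\alpha+\gamma x}\Big).$$
Each factor is positive and non-increasing in $x$.

(b) Put $u:=2^\alpha\ge2$ and $q:=e^\gamma\ge1$. By hypothesis $f_R\le1-2/u$, and by convexity $3^\alpha\le(2^\alpha+4^\alpha)/2=u(u+1)/2$. Hence
$$\delta_1\le\frac{uq+u-2}{u},\qquad \delta_2=q(uq-1),\qquad \delta_3\le\frac{uq^2(uq+q-2)}{2},$$
and so
$$\frac{2(\delta_2^2-\delta_1\delta_3)}{q^2}\ge2(uq-1)^2-(uq+u-2)(uq+q-2)=(u-1)(q-1)(uq-2)\ge0.$$
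□
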